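# Solving Optimal Control Problems without Regularity Assumptions: The Exact Range of the Integral Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral penalty methods turn an optimal control problem into a quadratic penalty program with inconsistent constraints. The outcome depends strongly on how the penalty parameter $\omega$ is tied to the mesh size $h$, and existing rules rely on the smoothness of the unknown solution. We determine exactly which rules $\omega(h)$ converge to the relaxed optimum on every problem. We assume no smoothness of the solution, no constraint qualification, no convexity, and no bound on the differential-algebraic index.

For bounded derivatives and controls, the necessary and sufficient condition is $h^2\ll\omega\ll1$. For $q$-integrable ones, it is $\omega\to0$ together with $\omega\ge\mathrm{const}\cdot h^{2-2/q}$. Thus $\omega\propto h$ is the smallest rule that works for all problems of finite energy. The thresholds do not depend on the polynomial degree. We also bound the error of critical points for lowest-order elements, and give a residual-dependent rule that combines unconditional convergence with high order.

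## I. Introduction

### A. Problem Statement

We study the direct transcription of

$$
\begin{aligned}
\min_{y,u}\quad &J:=\varphi\big(y(0),y(1)\big)+\int_0^1\ell(t,y,\dot y,u)\,dt\\
\text{s.t.}\quad &F(t,y,\dot y,u)=0,\quad y(t)\in Y,\quad u(t)\in U\quad\text{a.e.},\\
&b\big(y(0),y(1)\big)=0 .
\end{aligned}\tag{OCP}
$$

The functions $F,b$ may have any number of components. We write $v\in\mathbb R^n$ for the argument $\dot y$, and $w=(v,u)\in W:=\mathbb R^n\times U$.

*1) Problem Classes:* Let $2\le q<\infty$. We use three assumptions on the data, with a constant $L$.

- **(A1)** $Y$ is compact and convex with nonempty interior, and $U$ is closed. The functions $\ell\ge0$ and $F$ are continuous. The functions $\varphi\ge0$ and $b$ are $L$-Lipschitz.
- **(A2)** $\ell+|F|^2\ge |w|^q/L-L$ on $[0,1]\times Y\times W$.
- **(A3)** For $t,t',\theta\in[0,1]$, $y,y'\in Y$, $w\in W$, and $\Delta:=|t-t'|+|y-y'|+1-\theta$,

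$$
\begin{aligned}
|\ell(t',y',\theta v,u)-\ell(t,y,v,u)|&\le L\Delta\,(1+|w|^q),\\
|F(t',y',\theta v,u)-F(t,y,v,u)|&\le L\Delta\,(1+|w|^q)^{1/2}.
\end{aligned}
$$

The condition on $F$ in (A3) holds for globally Lipschitz $F$ and for control-affine dynamics with Lipschitz coefficients. Section II-C removes (A3) by a reformulation.

The class $\mathcal P_q$ consists of the problems that satisfy (A1)–(A3) and whose optimal value $V$, defined next, is finite. The class $\mathcal P_\infty$ consists of the problems in some $\mathcal P_q$ for which the zero set of $F$ in $[0,1]\times Y\times W$ is bounded.

*2) Optimal Value:* A *relaxed trajectory* [7] consists of a function $y:[0,1]\to Y$ and a probability measure $\pi$ on $[0,1]\times W$ with Lebesgue first marginal, such that

$$
y(t)=y(0)+\int_{[0,t]\times W}v\,d\pi,\qquad F(t,y(t),w)=0\ \ \pi\text{-a.e.},\qquad b\big(y(0),y(1)\big)=0 .
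$$

Its cost is $J(y,\pi):=\varphi(y(0),y(1))+\int\ell(t,y(t),w)\,d\pi$, and $V$ is the infimum of this cost.

The value $V$ never exceeds the ordinary infimum of (OCP). The two agree, and so do the optimal states, if the sets

$$\{(v,z)\mid z\ge\ell(t,y,v,u),\ F(t,y,v,u)=0\text{ for some }u\in U\}$$

are convex [8]. This includes control-affine problems with convex $U$ and cost convex in $w$.

*3) Transcription:* Divide $[0,1]$ into cells $I_1,\dots,I_N$ of lengths $h_i$, and let $h:=\max_i h_i$. Fix degrees $p\ge1$ and $0\le p'\le p$. The set $\mathcal B$ consists of the pairs $x=(y_h,u_h)$ with values in $Y\times U$, where $y_h$ is a continuous piecewise polynomial of degree at most $p$, and $u_h$ is a possibly discontinuous one of degree at most $p'$.

Fix a quadrature rule with at least $p+1$ nodes and positive weights $\alpha_j$ that is exact for degree $p-1$. With $\tau_{ij}$ denoting the nodes in $I_i$, write $Q[g]:=\sum_{i,j}h_i\alpha_j\,g(\tau_{ij})$. Values at cell ends are taken from inside the cell. The transcription is

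$$
\min_{x\in\mathcal B}\ \Phi_\omega(x):=f(x)+\frac{r(x)}{2\omega},\qquad f:=\varphi+Q[\ell],\qquad r:=|b|^2+Q\big[|F|^2\big].\tag{QPP}
$$

This is the quadratic penalty program of Neuenhofen and Kerrigan [1], with $r=\|c\|_2^2$.

Throughout, $C$ and $\gamma$ denote positive constants independent of $h$ and $\omega$. By equivalence of norms, every polynomial $z$ of degree at most $p$ satisfies

$$
\max_{I_i}|z|+h_i\max_{I_i}|\dot z|\le C\Big(\sum_j\alpha_j|z(\tau_{ij})|^2\Big)^{1/2}.\tag{1}
$$

By (1) and (A2), (QPP) has a minimizer.

*4) Convergence:* A rule $\omega(h)$ *converges* on a problem if the global minimizers $x_h$ of (QPP) satisfy $f(x_h)\to V$ and $r(x_h)\to0$ as $h\to0$.

### B. Motivation

*1) Necessity of a Rule for $\omega$:* The modified augmented Lagrangian method (MALM) of [1] treats $\omega$ as given. Yet the experiments there produce very different controls for different $\omega$. Large values leave the dynamics violated. Small values cause *locking*: the minimizer is selected for its small discretization residual rather than its small cost.

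The bang-singular instance in [1] shows the mechanism. It has $F=\dot y-y^2/2-u$ and linear elements. On each cell $F$ is a quadratic with leading coefficient $-\dot y_h^2/2$. Hence, on a uniform mesh,

$$\int F^2\,dt\ge\frac{h^4}{720}\int\dot y_h^4\,dt ,$$

so only constant states are exactly feasible. The advice in [1] is to take $\omega$ of the order of $h$. We ask whether this is always safe, and whether anything smaller is.

*2) Relevant Instances:* Integral penalty methods are intended for singular arcs and high-index path constraints. For such problems the smoothness of the solution is rarely known in advance. The classes above contain these problems, as well as state constraints, complementarity constraints, and integer controls.

### C. Literature Review

*1) Integral Penalty Methods:* The approach originates with Balakrishnan [2]. Hager [3] proves error estimates, and matches the penalty to the mesh, near solutions that satisfy a coercivity condition. The closest results to ours are [4]–[6], which need neither uniqueness nor constraint qualifications. They do assume that a solution of the continuous problem, or of its penalized version, can be approximated by piecewise polynomials at a given rate. This cannot be checked from the data.

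*2) Discretizations with Relaxed Constraints:* Mordukhovich [9] proves convergence for Lipschitz differential inclusions, with tolerances that depend on the optimal trajectory. Saint-Pierre [10] approximates viability kernels of convex-valued inclusions by enlarging the dynamics.

*3) Rounding:* Relaxed controls can be rounded with error $\mathcal O(h)$ when there are finitely many modes [11], [12]. Sandberg [13] obtains the same order for bounded, non-convex Lipschitz inclusions. Our estimate for $\mathcal P_\infty$ follows this line of ideas and uses a selection lemma of Bárány and Grinberg [14].

*4) Singular Minimizers:* Conforming finite elements can miss the minimum even without constraints, because of the Lavrentiev phenomenon [15]. Decoupling the variables repairs this if the decoupling parameter is suitably tied to the mesh [16], [17]. We borrow that device in Section II-C.

### D. Challenges

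The usual proof evaluates $\Phi_\omega$ at an interpolant of the solution. A measurable control admits no rate of approximation, so this yields no usable rule. Without a constraint qualification, we also cannot correct a nearly feasible trajectory into a feasible one. Finally, an unbounded solution may use large velocities for much less than the length of one cell. The mesh cannot reproduce such pulses, and they determine the threshold.

### E. Contributions

Theorem 1 characterizes the rules that converge on a whole class. Besides $\omega\to0$, the conditions are:

| Class | Necessary and sufficient condition |
|---|---|
| $\mathcal P_\infty$ | $\omega/h^2\to\infty$ |
| $\mathcal P_q$, $2\le q<\infty$ | $\liminf\ \omega/h^{2-2/q}>0$ |

We know of no earlier necessary and sufficient condition of this kind. The sufficiency part removes the approximability assumption of [4]–[6]. The necessity part holds for every degree $p$. The exponent $2$ cannot be improved even for polynomial, control-affine problems with box constraints (Section IV-B).

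Theorem 1 concerns global minimizers. Theorem 2 treats critical points, such as those computed by MALM, for lowest-order elements. Theorem 3 shows how to attain high order without giving up unconditional convergence.

### F. Structure of the Paper

Section II constructs discrete trajectories with small residual. Section III proves the convergence results. Section IV gives the instances that prove necessity.

## II. Construction of a Nearly Consistent Trajectory

We do not approximate the control. On each cell we choose one value of $w$ that satisfies $F=0$ at some time in that cell. The choices are coordinated so that their errors in $y$ do not accumulate.

### A. Selection of Vectors

**Lemma 1 (Selection [14]).** *Let $A_1,\dots,A_N$ be subsets of the unit ball of a norm on $\mathbb R^d$, and let $\bar a_i\in\operatorname{conv}A_i$. Then there are $a_i\in A_i$ with $\|\sum_{i\le k}(a_i-\bar a_i)\|\le2d$ for all $k$.*

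*Proof:* We may take each $A_i$ finite. Call a convex combination *mixed* if it has more than one positive weight. At stage $k$ we hold one convex combination of each of $A_1,\dots,A_k$. Their sum is $\sum_{i\le k}\bar a_i$, and at most $d$ of them are mixed.

To reach stage $k$, freeze the unmixed combinations and append $\bar a_k$. Let $S$ be the set of unfrozen indices. The weights for $i\in S$ that preserve the sum form a nonempty polytope, given by nonnegativity and $|S|+d$ equations. A vertex has at most $|S|+d$ positive weights, hence at most $d$ mixed combinations. We move to such a vertex.

After stage $N$, replace each mixed combination by any element of its set. Among the first $k$ indices, at most $d$ change after stage $k$, each by at most $2$. ∎

### B. Rounding of a Relaxed Trajectory

Let $(y,\pi)$ be a relaxed trajectory of finite cost. By (A2), the function

$$m(t,w):=1+|w|^q+\ell(t,y(t),w)$$

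is $\pi$-integrable.

**Lemma 2 (Rounding).** *Let $\kappa\le1$ satisfy $\int_{I_i\times W}m\,d\pi\le\kappa$ for all $i$. Define*

$$
\eta:=\int_{\{m>\kappa/h\}}m\,d\pi,\qquad \delta:=h^{1-1/q}\kappa^{1/q}\Big(1+\frac\eta\kappa\Big).
$$

*Then there is $x\in\mathcal B$, with piecewise linear state and piecewise constant control, such that*

$$
f(x)\le J(y,\pi)+\eta+C(\kappa+\delta),\qquad r(x)\le C\delta^2 .\tag{2}
$$

*The constant $C$ depends only on $n$, $Y$, $L$, and an upper bound for $\int m\,d\pi$.*

*Proof:* Since $m\ge1$, we have $\kappa\ge h$ and thus $\delta\ge h$.

*Step 1: Removal of short pulses.* Let $\pi_i$ be the restriction of $\pi$ to $I_i\times W$, divided by $h_i$. It is a probability measure. Define

$$Z_i:=\{(s,w)\in I_i\times W\mid F(s,y(s),w)=0,\ \ h_i\,m(s,w)\le\kappa\}.$$

The $\pi_i$-mean of $h_im$ is at most $\kappa$, so $Z_i$ is nonempty. Move all mass of $\pi_i$ outside $Z_i$ to one point of $Z_i$, and call the result $\tilde\pi_i$.

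Up to a null set, a moved point has $m>\kappa/h_i\ge\kappa/h$. In terms of this old value $m$, its new values of $\ell$ and $m$ are at most $m$. Its old and new values of $|v|$ are at most $m^{1/q}\le m\,(h/\kappa)^{1-1/q}$. Therefore

$$
\sum_ih_i\Big|\int v\,d\tilde\pi_i-\int v\,d\pi_i\Big|\le2\eta\,(h/\kappa)^{1-1/q}\le2\delta,\tag{3}
$$

$$
\sum_ih_i\int\ell\,d\tilde\pi_i\le\int\ell\,d\pi+\eta,\qquad \sum_ih_i\int m\,d\tilde\pi_i\le\int m\,d\pi .\tag{4}
$$

*Step 2: Selection.* On $Z_i$ we have $h_i|v|\le h_i^{1-1/q}\kappa^{1/q}\le\delta$ and $0\le h_i\ell\le h_im\le\kappa$. Let $A_i\subset\mathbb R^{n+2}$ be the image of $Z_i$ under

$$(s,w)\mapsto h_i\,(v/\delta,\ \ell/\kappa,\ m/\kappa).$$

It lies in the unit ball of the norm given by the largest Euclidean norm of the three blocks. The $\tilde\pi_i$-mean of this map lies in $\operatorname{conv}A_i$.

Lemma 1 yields points $(s_i,v_i,u_i)\in Z_i$, with values $\ell_i,m_i$. By (4),

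$$
\sum_ih_i\ell_i\le\int\ell\,d\pi+\eta+C\kappa,\qquad\sum_ih_im_i\le C.\tag{5}
$$

Let $\tilde y$ start at $y(0)$ and have slope $v_i$ on $I_i$. By Lemma 1 and (3), $|\tilde y-y|\le(2n+6)\delta$ at all mesh points. Within a cell $\tilde y$ varies by at most $\delta$, and so does $y$, by Hölder's inequality. Hence

$$|\tilde y(t)-y(s_i)|\le\delta':=(2n+8)\delta\qquad\forall t\in I_i .$$

*Step 3: State bounds.* Let $Y$ contain the ball with center $y^\circ$ and radius $\varrho$. Put $\theta:=\varrho/(\varrho+\delta')$ and $y_h:=y^\circ+\theta(\tilde y-y^\circ)$. For $t\in I_i$,

$$
y_h(t)=\theta\,y(s_i)+(1-\theta)\Big(y^\circ+\frac{\varrho}{\delta'}\big(\tilde y(t)-y(s_i)\big)\Big)\in Y .
$$

With $u_h:=u_i$ on $I_i$, we obtain $x\in\mathcal B$.

*Step 4: Cost and residual.* On $I_i$ we have $\dot y_h=\theta v_i$ and

$$|t-s_i|+|y_h(t)-y(s_i)|+1-\theta\le C\delta .$$

Since $F(s_i,y(s_i),v_i,u_i)=0$, assumption (A3) gives $|F|^2\le C\delta^2m_i$ and $\ell\le\ell_i+C\delta m_i$ along $x$, everywhere on $I_i$. The end values of $y_h$ and $y$ differ by at most $C\delta$. Summing with (5) yields (2). ∎

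### C. Auxiliary Problem for Merely Continuous Data

Suppose that (A1) and (A2) hold with $q=2$ and that $V<\infty$, but (A3) fails. Introduce copies $(s,z,\hat v)\in[0,1]\times Y\times\mathbb R^n$ as additional controls, and set

$$
\hat\ell:=\ell(s,z,\hat v,u),\qquad \hat F:=\big(F(s,z,\hat v,u),\ s-t,\ z-y,\ \hat v-\dot y\big).\tag{6}
$$

This problem has the same value and the same optimal states. It inherits (A1) and (A2). It satisfies (A3) because $(t,y,\dot y)$ enter only through the last three residuals. Hence it belongs to $\mathcal P_2$.

### D. Practical Aspects

The rounding serves only the analysis, and (QPP) itself is unchanged. An initial value in the interior of $Y$ may be imposed exactly, as in [1]: take it as $y^\circ$ in Step 3. Lemma 2 and the convergence proofs below remain valid when $Q$ is the exact integral.

## III. Convergence Analysis

### A. Global Minimizers

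**Lemma 3 (Compactness).** *Let $h\to0$, and let $x_h\in\mathcal B$ satisfy $f(x_h)\le C$ and $r(x_h)\to0$. Along a subsequence, $y_h$ converges uniformly to the state of a relaxed trajectory $(y,\pi)$ with $J(y,\pi)\le\liminf f(x_h)$.*

*Proof:* Write $w_h:=(\dot y_h,u_h)$. By (A2), $Q[|w_h|^q]\le C$. By (1), $\dot y_h$ is bounded in $L^q$. So a subsequence of $y_h$ converges uniformly to some $y$ with values in $Y$.

Let $\pi_h$ place mass $h_i\alpha_j$ at $(\tau_{ij},w_h(\tau_{ij}))$. These probability measures have bounded $q$th moments, so a further subsequence converges weakly to some $\pi$. Its first marginal is Lebesgue measure, since cell $i$ contributes mass $h_i$.

The quadrature is exact for $\dot y_h$. Applying Hölder's inequality on the cells that contain $t$, we get

$$y_h(t)-y_h(0)=\int_{[0,t]\times W}v\,d\pi_h+\mathcal O(h^{1-1/q}).$$

We may pass to the limit because $v$ is uniformly integrable and $\pi(\{t\}\times W)=0$.

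For continuous $G\ge0$, weak convergence of $\pi_h$ and uniform convergence of $y_h$ give

$$\int G(t,y(t),w)\,d\pi\le\liminf Q\big[G(t,y_h,w_h)\big].$$

Apply this to $G=|F|^2$ and $G=\ell$. The terms $b$ and $\varphi$ converge by continuity. ∎

**Theorem 1 (Exact Range).** *Fix the degrees and the quadrature rule, and use uniform meshes with $h=1/N$.*

*(a) A rule converges on every problem in $\mathcal P_\infty$ if and only if $\omega\to0$ and $\omega/h^2\to\infty$.*

*(b) For $2\le q<\infty$, a rule converges on every problem in $\mathcal P_q$ if and only if $\omega\to0$ and $\liminf\omega/h^{2-2/q}>0$.*

*The conditions are also sufficient on arbitrary meshes. Under them, $r(x_h)=o(\omega)$, and the uniform distance from $y_h$ to the set of optimal relaxed states tends to zero. In $\mathcal P_\infty$, for all small $h$ and all $\omega>0$,*

$$\min_{\mathcal B}\Phi_\omega\le V+C\,(h+h^2/\omega).\tag{7}$$

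*Proof:* For sufficiency, we first show

$$\limsup_{h\to0}\ \min_{\mathcal B}\Phi_\omega\le V.\tag{8}$$

In $\mathcal P_\infty$, let $M$ bound $1+|w|^q+\ell$ on the zero set of $F$. Apply Lemma 2 with $\kappa=Mh$. Then $\eta=0$ and $\delta=M^{1/q}h$, and $C$ is the same for all relaxed trajectories. This gives (7), and hence (8).

In $\mathcal P_q$, fix a relaxed trajectory of finite cost and fix $\kappa\in(0,1]$. Since $m$ is integrable and $\pi(I_i\times W)\le h$, Lemma 2 applies for small $h$, and $\eta\to0$. Thus

$$
\limsup_{h\to0}\ \min_{\mathcal B}\Phi_\omega\le J(y,\pi)+C\kappa+C\kappa^{2/q}\limsup_{h\to0}\frac{h^{2-2/q}}{\omega}.
$$

The last limit superior is finite by hypothesis, and $C$ does not depend on $\kappa$. Let $\kappa\to0$ and then take the infimum over $(y,\pi)$. This gives (8).

By (8) and $f\ge0$, the values $f(x_h)$ are bounded and $r(x_h)=\mathcal O(\omega)\to0$. By Lemma 3, every subsequence has a further subsequence along which $y_h\to y$ and

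$$V\le J(y,\pi)\le\liminf f(x_h)\le\limsup\Phi_\omega(x_h)\le V .$$

Hence $f(x_h)\to V$, $r(x_h)/\omega\to0$, and every limit state is optimal.

For necessity of $\omega\to0$, take $Y=U=[-1,1]$, $\varphi=b=0$, and

$$F=(\dot y,u),\qquad \ell=1+u+|\dot y|^q .\tag{9}$$

This problem lies in $\mathcal P_q\cap\mathcal P_\infty$ and has $V=1$. The minimizers of (QPP) have $\dot y_h=0$ and $u_h=-\min\{\omega,1\}$, so $f(x_h)=1-\min\{\omega,1\}$.

Necessity of the lower bounds on $\omega$ is proved in Section IV-A for (a), and in Section IV-C for (b). ∎

In particular, $\omega=h$ converges on all the classes. Through (6), it also converges for merely continuous $\ell$ and $F$. This includes the variational problems of Ball and Mizel [15], whose minimum cannot be approached by Lipschitz trajectories.

### B. Critical Points

A local solver returns a *critical point*, that is, $x_h\in\mathcal B$ with $D\Phi_\omega(x_h)[x-x_h]\ge0$ for all $x\in\mathcal B$. Its multipliers are $\lambda:=-F/\omega$ at the quadrature nodes and $\nu:=-b/\omega$. Let $\bar\lambda$ be the piecewise constant function equal to $\bar\lambda_i:=\sum_j\alpha_j\lambda(\tau_{ij})$ on $I_i$. We test $x_h$ against the Lagrangian of the continuous problem,

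$$\mathcal L(x):=J(x)-\int_0^1\bar\lambda^{\mathsf T}F\,dt-\nu^{\mathsf T}b ,$$

in the norm $\|(y,u)\|:=\|(y,\dot y,u)\|_{L^2}$.

**Theorem 2 (Critical Points).** *Let $p=1$ and $p'=0$. Assume (A1), that $U$ is compact and convex, and that $|v|\le L(1+|F|)$. Let $\varphi,b$ be continuously differentiable. Let $\ell,F$ have bounded continuous derivatives in $(y,w)$, and let $F$ and these derivatives be Lipschitz in $(t,y)$, uniformly in $w$.*

*Let $x_h$ be a critical point with $r(x_h)\le K\omega$ and $\omega\le1$, and put $\varepsilon:=\sqrt\omega+h/\sqrt\omega$. Then $\|F\|_{L^2}+|b|\le C\varepsilon$ along $x_h$, and*

$$D\mathcal L(x_h)[x-x_h]\ge-C\varepsilon\,\|x-x_h\|$$

*for all $x\in H^1\times L^2$ with values in $Y\times U$.*

*Proof:* On each cell,

$$h_i|\dot y_h|\le Lh_i\big(1+\min_j|F(\tau_{ij})|\big)\le L\big(h+\sqrt{hr}\big).$$

So $(t,y_h)$ varies there by at most $C\sigma$, where $\sigma:=h+\sqrt{h\omega}$, while $w_h$ is constant. Hence $F$ and $A:=\partial F/\partial(y,w)$ vary by at most $C\sigma$ on each cell. This gives $\|F\|_{L^2}\le\sqrt r+C\sigma$, and the first claim follows.

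Let $d=(d_y,d_u):=x-x_h$. Let $d^h$ consist of the nodal interpolant of $d_y$ and the cell means of $d_u$. By convexity, $x_h+d^h\in\mathcal B$. Write $e:=(d_y,\dot d_y,d_u)$, define $e^h$ likewise from $d^h$, and let $\bar e$ consist of the cell means $\bar e_i$ of $e$.

The functions $e^h$ and $\bar e$ differ only in the first block, by at most $\int_{I_i}|\dot d_y|\,dt$ on $I_i$. Thus $Q[|e^h-\bar e|^2]^{1/2}\le h\|d\|$. Also,

$$\|\bar\lambda\|_{L^2}\le Q[|\lambda|^2]^{1/2}\le\sqrt{K/\omega}.$$

Let $A_i$ be the value of $A$ at the midpoint of $I_i$. Then both $\int\bar\lambda^{\mathsf T}Ae\,dt$ and $Q[\lambda^{\mathsf T}Ae^h]$ differ from $\sum_ih_i\bar\lambda_i^{\mathsf T}A_i\bar e_i$ by at most $C\sigma\omega^{-1/2}\|d\|$. In the same way, the terms from $\ell$ differ by at most $C\sigma\|d\|$. The endpoint terms coincide. Therefore

$$D\mathcal L(x_h)[d]\ge D\Phi_\omega(x_h)[d^h]-C\sigma\omega^{-1/2}\|d\| .$$

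The first term on the right is nonnegative, and $\sigma\omega^{-1/2}=h/\sqrt\omega+\sqrt h\le2\varepsilon$. ∎

The hypotheses on $F$ cover smooth semi-explicit systems of any index. We have $\varepsilon\to0$ exactly in the range of Theorem 1(a), and $\varepsilon$ is smallest at $\omega=h$.

### C. High-Order Convergence

Instance (9) has a constant solution, yet its error in the cost is $\omega$. By Theorem 1, no rule $\omega(h)$ that converges on all of $\mathcal P_\infty$ can therefore be of second order, whatever the degree. On $\mathcal P_2$, first order is the limit.

This barrier disappears if $\omega$ may depend on the computed residual. We add a fractional power of the residual, a known form of exact penalty [18]. For $0<\beta\le1/2$ and $h<1$, let

$$P(r):=\frac r{2h}+\log(1/h)\,r^\beta .$$

**Theorem 3 (Residual-Dependent Rule).** *Let $\hat x$ minimize $f+P(r)$ over $\mathcal B$.*

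*(a) If $\hat r:=r(\hat x)>0$, then $\hat x$ solves (QPP) with $1/(2\omega)=P'(\hat r)$.*

*(b) On every problem in $\mathcal P_q$, $2\le q\le\infty$, we have $f(\hat x)\to V$ and $\hat r\to0$.*

*(c) Suppose that $f\ge V-Kr^\beta$ on $\mathcal B$ for some $K>0$. If $\log(1/h)\ge2K$, then*

$$|f(\hat x)-V|+K\hat r^\beta\le2\min_{\mathcal B}\big(f-V+P(r)\big).$$

*Proof:* (a) Since $P$ is concave, every $x\in\mathcal B$ satisfies

$$f(\hat x)+P(\hat r)\le f(x)+P(\hat r)+P'(\hat r)\big(r(x)-\hat r\big).$$

(b) By Theorem 1, the minimizers $x_h$ for $\omega=h$ satisfy $f(x_h)\to V$ and $r(x_h)=o(h)$. Hence $P(r(x_h))\to0$ and $\limsup\,(f(\hat x)+P(\hat r))\le V$. Now apply Lemma 3.

(c) Call the minimum $E$. We have $f(\hat x)-V+2K\hat r^\beta\le E$ and $f(\hat x)-V\ge-K\hat r^\beta$. Together these give $K\hat r^\beta\le E$ and $|f(\hat x)-V|\le E$. ∎

When the integrals are evaluated exactly, the hypothesis in (c) follows from the same error bound for (OCP). Suppose also that $\mathcal B$ contains points with $f\le V+Ch^s$ and $r\le Ch^{2s}$, where $s\ge1$. Then the error in the cost is $\mathcal O(h^{2\beta s}\log(1/h))$. The rule does not need to know $s$ or $K$.

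## IV. Instances that Lock

We use uniform meshes and arbitrary fixed degrees. Each instance has an extra state $a\in[0,1]$ with residual $\dot a$. The cost favors $a=1$, whereas the mesh represents $a=0$ without residual. There are no endpoint constraints. We omit the subscript $h$ on discrete functions. By (1),

$$\max_t|a(t)-a(0)|\le C\sqrt r .\tag{10}$$

### A. Chattering Problem

*1) Setting:* Let $(y,a)\in[-1,1]\times[0,1]$, with no control, and

$$F=\big(\dot a,\ |\dot y|-a,\ y\big),\qquad\ell=0,\qquad\varphi=(1-a(0))^2 .$$

This problem lies in $\mathcal P_\infty$. Taking $a=1$, $y=0$, and an equal mixture of the velocities $\dot y=\pm1$ shows that $V=0$.

*2) Discrete Minimizers:* Write $a_0:=a(0)$. By (10) and (1),

$$a_0\le Q[\dot y^2]^{1/2}+C\sqrt r\le Ch^{-1}Q[y^2]^{1/2}+C\sqrt r\le Ch^{-1}\sqrt r .$$

Thus $r\ge\gamma h^2a_0^2$.

Multiplying a minimizer by $s\in[0,1]$ keeps it in $\mathcal B$ and gives the objective value $(1-sa_0)^2+s^2r/(2\omega)$. The derivative at $s=1$ must be nonpositive, so $r/\omega\le2a_0(1-a_0)$.

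If $\omega\le Kh^2$ along a subsequence, then $a_0\le2K/(2K+\gamma)$ along it. So $f(x_h)$ stays away from $V$. This completes the proof of Theorem 1(a). ∎

### B. Spiral Problem

The previous optimum is a relaxed trajectory. We now show that the exponent $2$ persists for polynomial, control-affine problems with ordinary solutions.

*1) Setting:* Fix an integer $k\ge2$. The states are $y\in[-1,1]^2$ and $a$, and the controls are $u,z\in[-1,1]^2$. Let $\ell=0$, $\varphi=1-a(0)$, and

$$F=\Big(\dot a,\ \ \dot y-u,\ \ y-t^kz,\ \ y_1u_2-y_2u_1-\frac{a\,t^k}{4k}\Big).$$

The trajectory

$$a=1,\qquad y=\frac{t^k}{2k}(\cos\vartheta,\sin\vartheta),\qquad\dot\vartheta=k\,t^{-k}$$

has radial speed at most $1/2$ and tangential speed $1/2$. It is feasible, so $V=0$.

*2) Discrete Minimizers:* Consider a point of $\mathcal B$ with $a\ge1/4$ everywhere. Let $t_*:=(\epsilon h)^{1/k}$, where $\epsilon>0$ is fixed below. Take a cell in $[t_*/2,t_*]$, and let $e$ be the largest value of $|F|$ at its nodes.

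Suppose $e\le\epsilon h$. Then $|y|\le3\epsilon h$ at the nodes. By (1), $|\dot y|\le C\epsilon$, and hence $|u|\le C\epsilon$ at the nodes. The last component of $F$ then gives

$$e\ge\epsilon h\Big(\frac{2^{-k}}{16k}-C\epsilon\Big).$$

Fix $\epsilon$ so that the bracket is positive. Then $e\ge\gamma h$, whether or not $e\le\epsilon h$. For small $h$ these cells have total length at least $t_*/4$, so $r\ge\gamma h^{2+1/k}$.

The zero trajectory has $\Phi_\omega=1$, so minimizers satisfy $r\le2\omega$. If $\omega=o(h^{2+1/k})$, then (10) forces $a(0)<1/2$ for small $h$, and thus $f(x_h)>1/2$. Since $k$ is arbitrary, every rule $\omega=h^s$ with $s>2$ fails on one of these problems. ∎

### C. Pulse Problem

Let $2\le q<\infty$, and suppose $\liminf\omega/h^{2-2/q}=0$. We construct a problem in $\mathcal P_q$ on which this rule fails.

*1) Setting:* For $j\ge1$, split $E_j:=[2^{-j},2^{1-j}]$ into five parts of length $e_j:=2^{-j}/5$, and let $M_j$ be the middle part. Define

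$$\psi(t):=\operatorname{dist}\big(t,\{2^{-j}\mid j\ge0\}\big),\qquad\chi(t):=\operatorname{dist}\Big(t,\bigcup_jM_j\Big).$$

Let $\alpha$ be the smallest quadrature weight. For mesh sizes $h^{(j)}$ chosen below, define $R_j$ and $D_j$ by

$$\alpha h^{(j)}R_j^q=2^{1-j},\qquad D_j:=\tfrac12\alpha h^{(j)}R_j .$$

Then $D_jR_j^{q-1}=2^{-j}$, and the ratio $D_j/(h^{(j)})^{1-1/q}$ does not depend on $h^{(j)}$. We take $h^{(j)}\le e_j/8$ small enough that $R_j\ge2$ and $D_j\le e_j$.

Let $g(0)=0$, with $\dot g=D_j/e_j$ on $M_j$ and $\dot g=0$ elsewhere. Put $d_j(v):=\min\{1,|v|,|v-R_j|\}$. For $(y,a)\in[-1,1]\times[0,1]$ and $t\in E_j$, let

$$
F=\big(\dot a,\ \ a\,\psi(t)\,d_j(\dot y),\ \ a\,\chi(t)\,(y-g(t))\big),\qquad\ell=|(\dot y,\dot a)|^q,\qquad\varphi=2(1-a(0)).
$$

Since $\psi$ vanishes at the ends of each $E_j$, the function $F$ extends to $t=0$ and is globally Lipschitz. Thus (A1)–(A3) hold.

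Take $a=1$ and $y(0)=0$. Let $\dot y=R_j$ on a subinterval of each $M_j$ of length $D_j/R_j$, and $\dot y=0$ elsewhere. This ordinary trajectory is feasible and has cost $\sum_jD_jR_j^{q-1}=1$. Hence $V\le1$.

*2) Lower Bound on the Residual:* Let $h=h^{(j)}$. We claim that every point of $\mathcal B$ with $a\ge1/8$ everywhere satisfies

$$r\ge\gamma_j\,h^{2-2/q}.\tag{11}$$

Here $\gamma_j\in(0,1]$, and the constants $C_j$ below, do not depend on the chosen mesh sizes.

Consider the outer halves of the second and fourth parts of $E_j$. On each of them $\chi\ge e_j/2$ and $g$ is constant, and the two constants differ by $D_j$. Each half contains cells of total length at least $e_j/4$. By averaging over these cells and using (1), the halves contain mesh points $t^-$ and $t^+$ with $|y(t^\pm)-g(t^\pm)|\le C_j\sqrt r$. Thus

$$|y(t^+)-y(t^-)-D_j|\le C_j\sqrt r .\tag{12}$$

Between $t^-$ and $t^+$ we have $\psi\ge e_j$. If $d_j(\dot y)=1$ at a node of one of these cells, then $r\ge\alpha he_j^2/64$. This implies (11), because $q\ge2$.

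Otherwise, at each such node $\dot y$ lies at distance $d_j(\dot y)<1$ from $0$ or from $R_j$. Let $\mu$ be the total weight of the nodes of the second kind. Exactness of the quadrature and the Cauchy–Schwarz inequality give

$$|y(t^+)-y(t^-)-R_j\mu|\le C_j\sqrt r .\tag{13}$$

Either $\mu=0$ or $\mu\ge\alpha h$. So either $R_j\mu=0$ or $R_j\mu\ge2D_j$. In both cases (12) and (13) yield $D_j\le C_j\sqrt r$, which proves (11).

*3) Discrete Minimizers:* By the assumption on the rule, we can choose each $h^{(j)}$ so that also

$$4\,\omega(h^{(j)})<\gamma_j\,(h^{(j)})^{2-2/q}.$$

The zero trajectory has $\Phi_\omega=2$, so minimizers satisfy $r\le4\omega$. By (10) and (11), they have $a(0)<1/4$ on the mesh $h^{(j)}$ for all large $j$. Hence $f(x_h)>3/2$ on these meshes, although $V\le1$. This completes the proof of Theorem 1(b). ∎

## V. Conclusions

We determined the rules $\omega(h)$ for which integral penalty transcription converges with no assumption on the solution. The choice $\omega\propto h$ recommended in [1] is always safe on the classes considered, and on problems of finite energy no smaller order is. For bounded problems the range extends down to $h^2$, which is itself excluded. Raising the polynomial degree does not move these limits, but a residual-dependent choice of $\omega$ can recover high order.

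The main theorem concerns global minimizers, and without convexity its limit is the relaxed optimum. For critical points we proved approximate optimality conditions for lowest-order elements only. Their extension to higher degrees remains open.
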